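# Kernel Instrumental Variable Regression with a Fixed Gaussian Kernel: Exact Rates and Inconsistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel instrumental variable regression (KIV) learns a causal relationship from confounded data by two kernel ridge regressions. Its guarantee assumes that the structural function belongs to a reproducing kernel Hilbert space (RKHS). Its recommended implementation uses a Gaussian kernel with median lengthscale, whose RKHS contains only analytic functions. In unconfounded regression, a small enough ridge parameter repairs this mismatch. We prove that in KIV it does not, even when stage 1 is known exactly. Let the structural function have $s$ derivatives on an interval, and let the instrument be ill-posed of degree $a$, so that the optimal rate is $m^{-2s/(2s+2a+1)}$. For every such instrument, KIV with an accurate stage 1 does no better than $m^{-2s/(2s+4a)}$. For an explicit additive noise instrument, its exact rate is $m^{-(2s-2a+1)/(2s+2a+1)}$ if $s\ge a$, and it is not uniformly consistent if $s<a$. For $a\geq 6$, it is inconsistent for the sigmoid function on which it was first tested.

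## 1 Introduction

When an unobserved confounder affects both an input $X$ and an output $Y$, regression does not recover the causal effect of $X$. An instrument $Z$, which moves $X$ but is unrelated to the confounder, turns the problem into an integral equation for the structural function $h$. Singh, Sahani and Gretton [1] solve this equation by KIV: stage 1 learns a conditional mean embedding, and stage 2 regresses $Y$ on it.

Their main theorem says that, with enough stage 1 data, KIV attains the optimal rate of single-stage kernel regression. The theorem concerns the error projected onto the instrument, and it assumes that $h$ belongs to the RKHS. Their experiments go further in both respects. They report unprojected mean square error, and they include a sigmoid whose second derivative jumps. The kernel is Gaussian with lengthscale set to the median interpoint distance, a rule which the authors recommend.

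It is reasonable to expect the theorem to extend to this setting. Ridge regression with a fixed Gaussian kernel is rate optimal over Sobolev classes if the ridge parameter is exponentially small [2, 3]. In inverse problems posed on a Hilbert scale, an overly smooth penalty is also harmless [4].

We determine how far the extension goes. The projected guarantee survives, but the guarantee for $h$ itself does not. For every mildly ill-posed instrument the rate is polynomially suboptimal, and for an explicit instrument we find it exactly (Section 5). For the sigmoid of [1], we give an instrument under which the population estimator stays away from $h$ for every ridge parameter and diverges as the parameter vanishes (Section 6).

The cause is a form of Runge's phenomenon. A fixed Gaussian penalty acts as an abrupt cutoff at some polynomial degree $N$. Such polynomials resolve the scale $N^{-1}$ in the interior of an interval but $N^{-2}$ at its ends, so inverting the instrument costs $N^{2a}$ rather than $N^a$. Our main technical step shows that the cutoff also amplifies the bias, by exactly the order $N^{a-1/2}$.

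## 2 Related work

The optimal rate for mildly ill-posed IV regression is established in [5, 6]. Spline and wavelet estimators attain it under a stability condition on the sieve [7, 8]. The quantity $N^{2a}$ above is the sieve measure of ill-posedness of [7], evaluated on polynomials.

For KIV, Meunier, Li, Christensen and Gretton [9] prove optimal unprojected rates when $h$ belongs to the RKHS. Baquet and Van Bever [10] give upper bounds under misspecification and general link conditions. Both measure smoothness by powers of the kernel's covariance operator, which for a fixed Gaussian kernel excludes functions of finite smoothness. Shen et al. [11] handle finite smoothness with Gaussian kernels by shrinking the lengthscale. Kim et al. [12] show that fixed features are suboptimal over spatially inhomogeneous Besov classes. Our bounds hold over Sobolev classes, where other fixed kernels are optimal. We know of no earlier result of this kind for KIV.

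The closest phenomena are in numerical analysis. Seidman [13] constructed an ill-posed problem for which least squares projection fails to converge. Canuto and Quarteroni [14] showed that Legendre truncation loses powers of the degree in Sobolev norms. Platte and Driscoll [15] studied Runge's phenomenon for Gaussian kernel interpolation. Our results concern a penalized estimator, hold along its whole regularization path, and give matching statistical rates. The proofs use two classical tools, Markov's inequality for polynomials and Wiener–Hopf factorization.

## 3 Problem setting and definitions

**Instrumental variable:** The input takes values in $[-1,1]$, and the instrument in any measurable space. Let $\langle f,g\rangle=\frac12\int_{-1}^1fg$, with norm $\|\cdot\|$, and let $\|\cdot\|_Z$ be the norm of $L^2(Z)$. Write $W^r$ for the $L^2$ Sobolev space, and $W_0^r$ for the subspace whose derivatives of order below $r$ vanish at $\pm1$. Fix integers $s,a\ge1$, and let $\mathcal B$ be the unit ball of $W^s$. The conditional expectation operator is $[Ef](z)=\mathbb E[f(X)\mid Z=z]$.

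**Hypothesis 1.** $Y=h(X)+e$ with $\mathbb E[e\mid Z]=0$, and $\operatorname{Var}(Y\mid Z)$ lies between two positive constants.

**Hypothesis 2.** There are $c,C>0$ such that for all $f\in L^2$,

1. $\displaystyle c\sup_{g\in W_0^a}\frac{\langle f,g\rangle}{\|g\|_{W^a}}\le\|Ef\|_Z\le C\sup_{g\in W^a}\frac{\langle f,g\rangle}{\|g\|_{W^a}}$;
2. $\sup_z|Ef(z)|\le C\|Ef\|_Z^{1-1/(2a)}\|f\|^{1/(2a)}$.

The first part is the usual link condition, stated so as to allow any boundary behavior. The second is used to control sampling error. It holds if $Z$ is uniform on an interval and $E$ maps $L^2$ boundedly into $W^a$, by the Gagliardo–Nirenberg inequality.

**Definition 1 (Reflected design).** Fix $\theta>0$. Let $Z$ be uniform on $[-1,1]$. Let $V$ be independent of $Z$, with characteristic function $(1+\theta^2\omega^2)^{-a/2}$. Obtain $X$ by reflecting $Z+V$ at $\pm1$ until it lies in $[-1,1]$.

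The variable $V$ is symmetric variance-gamma, and it is Laplace when $a=2$. It may confound the output: for instance, $e$ may be $\operatorname{sgn}V$ plus an independent random sign.

The cosines $\cos(\omega_j(x+1))$, $\omega_j=j\pi/2$, are invariant under both reflections. They are therefore eigenfunctions of $E$, and $E=(1-\theta^2\partial^2)^{-a/2}$ with Neumann boundary conditions. So $E$ is an isomorphism of $L^2$ onto a closed subspace of $W^a$ that contains $W_0^a$, and Hypothesis 2 holds.

**RKHS model:** Let $\mathcal H$ be the RKHS of $k_{\mathcal X}(x,x')=\exp(-(x-x')^2/2\sigma^2)$. The lengthscale $\sigma$ ranges over a fixed compact subset of $(0,\infty)$. This covers the median rule, which for uniform $X$ converges to $2-\sqrt2$.

## 4 Learning problem and algorithm

### 4.1 Stage 1

From $n$ observations $(x_i,z_i)$, a kernel $k_{\mathcal Z}$ and a parameter $\lambda$, KIV estimates $E$ by

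$$[\hat Ef](z)=\sum_{i=1}^n\gamma_i(z)f(x_i),\qquad \gamma(z)=(K_{ZZ}+n\lambda I)^{-1}K_{Zz}.$$

We also allow $\hat E=E$. Stage 2 uses $m$ further observations $(\tilde y_i,\tilde z_i)$. Give $\mathbb R^m$ the norm $\|y\|_m^2=m^{-1}\sum_i y_i^2$, and put $Bf=(Ef(\tilde z_i))_i$ and $\hat Bf=(\hat Ef(\tilde z_i))_i$.

### 4.2 Stage 2

The KIV estimator and its population version are

$$\hat h=\arg\min_{f\in\mathcal H}\|\tilde y-\hat Bf\|_m^2+\xi\|f\|_{\mathcal H}^2,\qquad h_\xi=\arg\min_{f\in\mathcal H}\|E(h-f)\|_Z^2+\xi\|f\|_{\mathcal H}^2 .$$

The risk is $\mathcal R(h)=\mathbb E[\|\hat h-h\|^2\mid\mathcal D]$, where $\mathcal D$ consists of the stage 1 sample and the $\tilde z_i$. We write $\|f\|_\xi^2=\|Ef\|_Z^2+\xi\|f\|_{\mathcal H}^2$ and $\ell_\xi=\log(3+1/\xi)$.

**Definition 2.** Let $\tau_k=(4\sigma^2)^kk!$. The *effective degree* $N$ is the largest $k\ge1$ with $\xi k^{2a-1/2}\tau_k\le1$, or $1$ if there is none.

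Thus $N\sim\ell_\xi/\log\ell_\xi$ as $\xi\to0$. Like [1], we study the regime in which stage 1 error is negligible.

**Hypothesis 3.** As $m\to\infty$,
$$\Delta(\sigma,\xi):=\ell_\xi^{2a+s}\sup_{f\in\mathcal H}\frac{\|\hat Bf-Bf\|_m}{\|f\|_\xi}\to0\quad\text{in probability.}$$

This is trivial when $\hat E=E$. It also holds for estimated first stages.

**Proposition 1.**

1. If the estimated conditional mean embedding has root mean square error $r_\mu$ over the $\tilde z_i$, then $\Delta\le\ell_\xi^{2a+s}r_\mu/\sqrt\xi$. So Hypothesis 3 holds when $r_\mu\le\xi\to0$, as the proof of [1, Theorem 4] requires.
2. In the reflected design, let $k_{\mathcal Z}$ be the kernel of $W^1$ and $\lambda=n^{-3/7}$. If $14(4a+s+2)\kappa<1$, then $\Delta\to0$ in probability as $n\to\infty$, uniformly over $\sigma$ and $\xi\ge\exp(-n^\kappa)$.

## 5 Convergence rates

In this section $\sigma$ and $\xi$ are deterministic and may depend on $m$. We write $\mathcal R\gtrsim_p r_m$ if $r_m/\mathcal R=O_p(1)$. All proofs are in the Appendix. We first record the familiar benchmark under our hypotheses.

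**Proposition 2.** Assume Hypotheses 1–2 and $\hat E=E$. If $\mathcal H$ is replaced by $W^s$, a suitable $\xi$ gives $\mathcal R(h_m)=O_p\big(m^{-\frac{2s}{2s+2a+1}}\big)$ for all $h_m\in\mathcal B$.

**Every instrument:** The Gaussian kernel attains the usual projected rate but never attains this benchmark.

**Theorem 1.** Assume Hypotheses 1–3.

1. If $N\asymp m^{\frac1{2s+2a+1}}$, then $\|E(\hat h-h_m)\|_Z^2=O_p\big(m^{-\frac{2s+2a}{2s+2a+1}}\big)$ for all $h_m\in\mathcal B$.
2. For every choice of $\sigma$ and $\xi>0$, there are $h_m\in\mathcal B$ with
$$\mathcal R(h_m)\gtrsim_p m^{-\frac{2s}{2s+4a}} .$$

**Exact rate:** Theorem 1.2 uses only the inflated variance. In the reflected design we also determine the bias. The worst-case squared bias has order $N^{2a-1-2s}$ and the variance has order $N^{4a}/m$. Each exceeds its classical value by the factor $N^{2a-1}$.

**Theorem 2.** Assume Hypotheses 1 and 3 in the reflected design, and let
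$$r_m=m^{-\frac{(2s-2a+1)_+}{2s+2a+1}} .$$

1. For every choice of $\sigma$ and $\xi>0$, there are $h_m\in\mathcal B$ with $\mathcal R(h_m)\gtrsim_p r_m$. In particular, KIV is not uniformly consistent if $s<a$.
2. If $s\ge a$ and $N\asymp m^{\frac1{2s+2a+1}}$, then $\mathcal R(h_m)=O_p(r_m)$ for all $h_m\in\mathcal B$.

With Laplace noise and $s=2$, the best rate of the Gaussian kernel is $m^{-1/9}$, while a Sobolev kernel attains $m^{-4/9}$.

## 6 The sigmoid design

The hard function in Theorem 2 depends on the tuning parameters. We now give one function that defeats all of them at once. After rescaling to $[-1,1]$, the sigmoid of [1, Section 6], which comes from [8], is

$$h(x)=\operatorname{sgn}(x)\log(1+8|x|).$$

It belongs to $W^2$, so we take $s=2$. By Proposition 2, it can be learned at a polynomial rate.

**Theorem 3.** Let $h$ be the sigmoid, and assume Hypothesis 1 in the reflected design with $a\ge6$. There is $c>0$ with the following properties.

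1. For all $\sigma$ and all $\xi>0$, $\ \|h_\xi-h\|\ge cN^{a-11/2}$.
2. Let $\Theta_m$ be any set of pairs $(\sigma,\xi)$ with $\xi\ge\exp(-m^{1/(12a)})$ on which $\Delta\to0$ uniformly in probability. Then
$$\mathbb P\Big(\inf_{(\sigma,\xi)\in\Theta_m}\|\hat h-h\|\ge c/2\Big)\to1 .$$

For example, take $n=m$ and the first stage of Proposition 1.2. For a small $\kappa>0$, every rule that selects $\sigma$ and $\xi\ge\exp(-m^\kappa)$ is then inconsistent. This includes validation, and even an oracle that knows $h$.

The theorem is asymptotic, and we do not quantify $c$. It does not contradict the simulations of [1], which use a different instrument.

## 7 Conclusion

With a fixed Gaussian kernel, the projected guarantee for KIV extends to structural functions of finite smoothness. Optimal recovery of the structural function does not extend, and neither does consistency. A Sobolev kernel avoids the problem.

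Our results concern a scalar input and an accurate stage 1. A deliberately noisy or oversmoothed stage 1 may act as an additional regularizer, and we make no claim about that case.

## A Appendix

Constants in $\lesssim$ depend on $a,s,\theta$, the range of $\sigma$, the constants in Hypotheses 1–2, and any exponents declared fixed.

### A.1 Legendre polynomials

Let $\Pi_k$ be the polynomials of degree at most $k$, and $L_j$ the orthonormal Legendre polynomials. Put $[f]_j=\langle f,L_j\rangle$ and $\Lambda_j=j(j+1)$. We use the following classical facts [14, 16].

**(L1)** $xL_j=\alpha_{j+1}L_{j+1}+\alpha_jL_{j-1}$ with $\alpha_j\to\frac12$. If $F'=f$ and $j\ge1$, then
$$[F]_j=\frac{[f]_{j-1}}{\sqrt{4j^2-1}}-\frac{[f]_{j+1}}{\sqrt{4(j+1)^2-1}} .$$

**(L2)** $\|L_j^{(i)}\|_\infty=L_j^{(i)}(1)=\sqrt{2j+1}\,\pi_i(\Lambda_j)/(2^ii!)$, where $\pi_i(\Lambda)=\prod_{r<i}(\Lambda-\Lambda_r)$.

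**(L3)** For $p\in\Pi_k$, $\|p'\|\lesssim k^2\|p\|$ and $\|p\|_\infty\le(k+1)\|p\|$.

**(L4)** The $L^2$ distance from $g$ to $\Pi_k$ is $O(k^{-r}\|g\|_{W^r})$. It is $o(k^{-r})$ uniformly on compact subsets of $W^r$.

We also need two consequences.

**(L5)** For smooth $u$ and fixed $Q$, $|\langle uL_i,L_j\rangle|\lesssim(1+|i-j|)^{-Q}$. Indeed, one may subtract from $u$ any polynomial of degree below $|i-j|$.

**(L6)** For $j\ge r$, let $\varphi_{j,r}\in W_0^r$ satisfy $\varphi_{j,r}^{(r)}=L_j$. Then $\|\varphi_{j,r}\|_{W^r}\lesssim1$. By (L1), it is a combination of $L_{j-r},L_{j-r+2},\dots,L_{j+r}$ whose two extreme coefficients have modulus of order $j^{-r}$.

### A.2 Gaussian RKHS

Let $w(x)=e^{-x^2/2\sigma^2}$. Since $k_{\mathcal X}(x,x')=w(x)w(x')e^{xx'/\sigma^2}$,
$$\Big\|w\sum_jc_jx^j\Big\|_{\mathcal H}^2=\sum_j\sigma^{2j}j!\,c_j^2 .$$
Put $V_k=w\Pi_k$, $f_{\le k}=w\sum_{j\le k}[f/w]_jL_j$ and $f_{>k}=f-f_{\le k}$.

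**Proposition 3.** $\|wL_j\|_{\mathcal H}^2\lesssim\tau_j$, and $|[f/w]_j|^2\lesssim\|f\|_{\mathcal H}^2/\tau_j$ for $f\in\mathcal H$.

*Proof.* Let $d_j\asymp2^j$ be the leading coefficient of $L_j$. The modulus of its coefficient of $x^{j-2i}$, and the moment $\langle x^{j+2i},L_j\rangle$, are respectively
$$\frac{d_j\,j!}{(j-2i)!\,i!\,2^i\prod_{r=1}^i(2j-2r+1)},\qquad\frac{(j+2i)!}{d_j\,j!\,i!\,2^i\prod_{r=1}^i(2j+2r+1)} .$$
The square of the first product is at least $j!/(j-2i)!$, and the square of the second is at least $(j+2i)!/j!$. With $S=\sum_i(i!)^{-2}(2\sigma^2)^{-2i}$, we get
$$\|wL_j\|_{\mathcal H}^2\le Sd_j^2\sigma^{2j}j!,\qquad\sum_i\frac{\langle x^{j+2i},L_j\rangle^2}{\sigma^{2j+4i}(j+2i)!}\le\frac S{d_j^2\sigma^{2j}j!} .$$
The second claim follows by Cauchy–Schwarz. ∎

Let $\varepsilon_j=(\xi N^{2a}\tau_j)^{1/2}$, so that $\varepsilon_{j+1}/\varepsilon_j=2\sigma\sqrt{j+1}$. By Definition 2, $\varepsilon_{N+1}\gtrsim N^{1/4}$, and $\varepsilon_N\le N^{1/4}$ if $N\ge2$. Hence for fixed $d\ge1$,

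$$\varepsilon_j\lesssim N^{\frac14-\frac d2}2^{j-N}\ \ (j\le N-d,\ N\ge2),\qquad\varepsilon_j\gtrsim N^{\frac d2-\frac14}2^{j-N}\ \ (j\ge N+d).\tag{1}$$

**Proposition 4.** Assume Hypothesis 2, and let $k\ge1$.

1. $\|Ef_{>k}\|_Z\lesssim k^{-a}\|f_{>k}\|$ and $\|EL_k\|_Z\lesssim k^{-a}$.
2. $\|v\|\lesssim k^{2a}\|Ev\|_Z$ for $v$ in $V_k$ or $\Pi_k$. For large $k$, some nonzero $v\in V_k$ has $\|v\|\gtrsim k^{2a}\|Ev\|_Z$.
3. For fixed $M,r$ and every large enough fixed $d$,
$$\|f_{>N+d}\|_{C^r}\lesssim N^{-M}\sqrt\xi\|f\|_{\mathcal H}\ \ (f\in\mathcal H),\qquad\sqrt\xi\|v\|_{\mathcal H}\lesssim N^{-M}\|v\|\ \ (v\in V_{N-d}).$$
4. For $f\in\mathcal H$ and fixed $r\geq0$, $\|f\|_{W^r}\lesssim N^{2a+2r}\|f\|_\xi$ and $\sup_z|Ef(z)|\lesssim N\|f\|_\xi$.

*Proof.* For part 1, write $\langle f_{>k},g\rangle=\langle f_{>k}/w,wg\rangle$ and apply (L4) to $wg$. The same argument applies to $L_k$.

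For part 2, let $v=wp$, and let $F$ be the $a$-fold primitive of $p$ that is orthogonal to $\Pi_{a-1}$. There is $g\in W_0^a$ with $g^{(a)}=F$. Testing against $g/w$ gives $\|Ev\|_Z\gtrsim\|F\|$, and $\|F\|\gtrsim k^{-2a}\|p\|$ by (L3). The case $w=1$ is identical.

For the reverse bound, let $l=\lfloor k/(a+1)\rfloor$ and define a polynomial $F\in W_0^a$ by
$$F(\cos t)=(\sin t)^{2a}\Big(\frac{\sin(lt/2)}{l\sin(t/2)}\Big)^{2a+2}.$$
Then $|F(x)|\lesssim(1-x)^a\min\{1,(l^2(1-x))^{-a-1}\}$, so $\|F\|\lesssim k^{-2a-1}$. Let $v=wF^{(a)}\in V_k$. Integration by parts gives $\|Ev\|_Z\lesssim\|F\|$. Since $|F^{(a)}(1)|=2^aa!$, (L3) gives $\|v\|\gtrsim1/k$.

Part 3 follows by summing the bounds of Proposition 3, using (1) and (L2). For part 4, split $f$ at degree $N+d$ and use parts 2–3, (L3) and Hypothesis 2.2. ∎

**Proposition 5.** Assume Hypothesis 2. Suppose $\|h\|\lesssim1$ and $\|h_{>k}\|\lesssim k^{-t}$ for all $k\ge1$. Let $\rho=h-h_\xi$. Then $\|h_\xi\|_\xi\lesssim1$ and
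$$\|E\rho\|_Z+\sqrt\xi\|h_\xi\|_{\mathcal H}\lesssim N^{-a-t},$$
$$|[h_\xi/w]_j|\lesssim N^{-t}/\varepsilon_j,\qquad|\langle E\rho,E(wL_j)\rangle_Z|\lesssim N^{-2a-t}\varepsilon_j .\tag{2}$$

*Proof.* The normal equation is
$$\langle E\rho,Eg\rangle_Z=\xi\langle h_\xi,g\rangle_{\mathcal H}\qquad(g\in\mathcal H).\tag{3}$$
It gives $\|h_\xi\|_\xi\le\|Eh\|_Z$. For the next bound, compare the objective at $h_\xi$ with its value at $h_{\le N/2}$ and use Propositions 4.1 and 4.3. For bounded $N$, compare with $0$. Then (2) follows from (3) and Proposition 3. ∎

By (L4), this applies with $t=s$ to every $h\in\mathcal B$.

### A.3 Reflected design: Lemmas

Let $G=E^*E$. It maps $L^2$ boundedly into $W^{2a}$, preserves parity, and satisfies $(1-\theta^2\partial^2)^aGf=f$. For $\Psi$ smooth near $1$, define
$$|\Psi|_k=\max_{2a\le i\le3a+2}k^{-2i}|\Psi^{(i)}(1)| .$$

**Proposition 6.**

1. Let $U=Gf/w$. For $j\ge4a$,
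$$[U]_j=\sum_{i=0}^{2a}c_{j,i}[f/w]_{j-2a+2i}+O(1/j)\max_{|i-j|\le4a}|[U]_i|,\tag{4}$$
where $|c_{j,i}|\lesssim j^{-2a}$ and $|c_{j,0}|\asymp j^{-2a}$.
2. Let $f$ be smooth near $1$, with $\|f\|+\max_{i\le a+2}k^{-2i}|f^{(i)}(1)|\le\Gamma$. Then $|uGf|_k\lesssim\Gamma k^{-4a}$ for smooth $u$.

*Proof.* Conjugation by $w$ turns $\partial$ into $\partial-x/\sigma^2$. Therefore
$$f/w=(-\theta^2)^aU^{(2a)}+\sum_{i<2a}(p_iU)^{(i)},\qquad p_i\in\Pi_{2a}.$$
Integrate $2a$ times and apply (L1). Each lower order term is integrated at least once more than it is differentiated, which gives the factor $1/j$.

For part 2, the derivatives of $Gf$ of order below $2a$ are $O(\|f\|)$ by Sobolev embedding. Differentiating the equation for $Gf$ gives, inductively, $|(Gf)^{(2a+i)}(1)|\lesssim\Gamma k^{2i}$ for $i\le a+2$. Apply Leibniz's rule. ∎

The next two propositions concern a sequence of instances along which $k\to\infty$. Each instance has a lengthscale $\sigma$, a number $\beta_0>0$, and functions $f,D_0$ of parity $(-1)^k$. Set
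$$D=D_0+Gf/w,\qquad\beta=\beta_0+\sup_j|[D]_j| .$$
Assume, uniformly in $j$,

- **(a)** $|[w^2D]_j|\le o(\beta_0)2^{j-k}$ for $j<k$;
- **(b)** $|[f/w]_j|\lesssim\beta_0k^{2a}2^{k-j}$ for $j\ge k+4$;
- **(c)** $|[D_0]_j|\lesssim\beta_0$ for $j\ge k/2$.

**Proposition 7.** For smooth $u$ and fixed $Q$,
$$|[uD]_j|\lesssim\beta(1+k-j)^{-Q}\ \ (j\le k),\qquad|[D-D_0]_j|\lesssim\beta2^{k-j}\ \ (j\ge k).$$

*Proof.* By (L5) and (a), $|[w^2D]_j|\lesssim\beta\min(1,2^{j-k})$. Multiply by $u/w^2$ and use (L5) again.

For the second bound, let $t_j=\sup_{i\ge j}|[D-D_0]_i|$. By (c), $t_j\lesssim\beta$ for $j\ge k/2$. By (4) and (b),
$$t_j\le C\beta2^{k-j}+(C/k)\,t_{j-4a}\qquad(j\ge k+4a+4).$$
Once $C/k\le2^{-4a-1}$, induction gives the claim. ∎

The following proposition is the key step. Near degree $k$, the coefficients of $D$ are described by a polynomial of low degree. That polynomial cannot vanish to high order, which limits the cancellation in $D$ at the endpoint.

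**Proposition 8.** Fix integers $0\le\nu\le a+2$, $\chi\in\{0,1\}$ and an even $M\ge0$. Let $Q=6a+6$. Assume in addition

- **(d)** $[D]_{k+2l}+\chi[D]_{k+2l-2}=o(\beta)$ for each fixed $l>\nu$;
- **(e)** $|[x^MD_0]_j|\lesssim\beta_0(1+j-k)^{-Q}$ for $j\ge k$;
- **(f)** either $\beta/\beta_0\to\infty$, or $|[D]_{k+2l}|\ge c\beta_0-o(\beta)$ for some fixed $l$ and $c>0$.

Then $|x^MD|_k\gtrsim\beta k^{1/2-\nu}$ for large $k$.

*Proof.* It suffices to prove the bound along a further subsequence of any subsequence. So assume that $\sigma$ converges, that $\beta/\beta_0$ is bounded or tends to infinity, and that the limits $b_l=\lim[D]_{k+2l}/\beta$ exist for all $l\in\mathbb Z$.

The bounded sequence $b$ is nonzero. If $\beta/\beta_0$ is bounded, this follows from (f). Otherwise, Proposition 7 and (c) show that the largest coefficient of $D$ lies within a fixed distance of $k$.

*Factorization.* Write $b(z)=\sum_lb_lz^l$ as a formal series. Every product below is a convolution of $b$ with summable sequences. By (L1), (L5) and polynomial approximation, multiplying $D$ by a smooth even function $u$ multiplies $b(z)$ by $u(\cos t)$, where $z=e^{2it}$. For $u=w^2$, this multiplier is a constant times $e^{-\zeta z}e^{-\zeta/z}$, with $\zeta=1/(4\sigma^2)$.

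By (a), $e^{-\zeta z}e^{-\zeta/z}b(z)$ has no negative powers. Hence $e^{-\zeta/z}b(z)$ is a nonzero series without negative powers. By (d), $(1+\chi z)b(z)$ has no powers above $\nu$, and multiplication by $e^{-\zeta/z}$ preserves that property. Therefore
$$p(z)=(1+\chi z)e^{-\zeta/z}b(z)$$
is a nonzero polynomial of degree at most $\nu$.

Let $\Psi=x^MD$. Multiplication by $x^M$ is banded, so Proposition 7, (c) and (e) give $|[\Psi]_j|\lesssim\beta(1+|j-k|)^{-Q}$ for all $j$. The limits $\psi_l=\lim[\Psi]_{k+2l}/\beta$ satisfy
$$(1+\chi z)\sum_l\psi_lz^l=\Big(\frac{(1+z)^2}{4z}\Big)^{M/2}e^{\zeta/z}p(z)\qquad(|z|=1).$$
The right side vanishes to order at most $\nu$ at $z=1$. Hence $\sum_l\psi_ll^\mu\ne0$ for some $0\le\mu\le\nu$.

*Endpoint.* Since $(\Lambda-\Lambda_k)\pi_i=\pi_{i+1}+(\Lambda_i-\Lambda_k)\pi_i$, the polynomial $\pi_{2a}(\Lambda)(\Lambda-\Lambda_k)^\mu$ is a combination of the $\pi_i$, $2a\le i\le2a+\mu$, with coefficients $O(k^{2(2a+\mu-i)})$. The choice of $Q$ permits termwise differentiation of the Legendre series of $\Psi$. By (L2),
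$$\Big|\sum_j[\Psi]_j\sqrt{2j+1}\,\pi_{2a}(\Lambda_j)(\Lambda_j-\Lambda_k)^\mu\Big|\lesssim k^{4a+2\mu}|\Psi|_k .$$
Divide by $\beta k^{4a+\mu+1/2}$. By dominated convergence, the left side tends to $\sqrt2\,4^\mu|\sum_l\psi_ll^\mu|>0$. So $|\Psi|_k\gtrsim\beta k^{1/2-\mu}$. ∎

### A.4 Approximation error

By Hypothesis 2, $\langle Ef,Eg\rangle_Z$ is an inner product on $L^2$. Let $P_J$ be the orthogonal projection onto $V_J$ for this inner product, and let $q_j\in V_j$ be the corresponding orthonormal sequence.

**Proposition 9.** In the reflected design, $\|P_J\|_{L^2\to L^2}\lesssim J^{a-1/2}$ and $\|q_J\|\lesssim J^{2a-1/2}$ for $J\ge1$.

*Proof.* Since $P_J$ has range $V_J$ and preserves parity, it suffices to bound $\|P_J^*v\|$ for even or odd $v\in V_J$ with $\|v\|=1$. We have $P_J^*v=Gf$, where $f\in V_J$ is determined by $Gf-v\perp V_J$. Then $\|Ef\|_Z^2=\langle v,f\rangle$, so Proposition 4.2 gives $\|f\|\lesssim J^{4a}$.

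Choose $k\in\{J+1,J+2\}$ with the parity of $v$. Take $D_0=-v/w$ and $\beta_0=1$. The coefficients in (a) and (b) vanish, (c) holds, and $[D_0]_j=0$ for $j\ge k$. By Proposition 7, $\|Gf\|\lesssim\beta$.

Suppose that $\beta/k^{a-1/2}\to\infty$ along a sequence. By (4), $[D]_{k+2l}=O(\beta/k)$ for $l\ge a$. Proposition 8 with $\nu=a-1$ and $\chi=M=0$ gives $|D|_k\gtrsim\beta k^{3/2-a}$. But (L3) and Proposition 6.2, with $\Gamma\asymp k^{4a+1}$, give $|D|_k\lesssim k$. This is a contradiction, and the first bound follows.

The function $g=wL_J-P_{J-1}(wL_J)$ is a multiple of $q_J$, and $\|g\|\lesssim J^{a-1/2}$. Testing against $\varphi_{J+a,a}/w$, which is orthogonal to $V_{J-1}$, gives $\|Eg\|_Z\gtrsim J^{-a}$. ∎

**Proposition 10.** Under Hypothesis 2, $\sup_{h\in\mathcal B}\|h_\xi-h\|\gtrsim N^{-s}$. In the reflected design,
$$\sup_{h\in\mathcal B}\|h_\xi-h\|\asymp N^{a-1/2-s}.$$

*Proof. General lower bound.* Let $h=cw\varphi_{k-s,s}$, with $c$ small enough that $h\in\mathcal B$. Then $h\in V_k$ and $|[h/w]_k|\asymp k^{-s}$.

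If $N$ is bounded, then $\xi\gtrsim1$, so $|[h_\xi/w]_k|\lesssim\tau_k^{-1/2}$. A large fixed $k$ gives $\|\rho\|\gtrsim1$. If $N$ is large, take $k=N+1$. By (1) and (2),
$$|[h_\xi/w]_j|\lesssim N^{-s-1/4}2^{k-j}\qquad(j\ge k).\tag{5}$$
Thus $|[\rho/w]_k|\asymp N^{-s}$, which proves the first claim.

*Reflected design, lower bound.* Keep this $h$ and let $N\to\infty$. The function $h_\xi$ has the parity of $h$. Take $f=\rho$, $D_0=0$ and $\beta_0=N^{-2a-s}$.

We have $[w^2D]_j=\langle E\rho,E(wL_j)\rangle_Z$, which vanishes at $j=k-1$ by parity. So (1) and (2) give (a), and (5) gives (b). By (4) and (5), $[D]_{k+2l}=o(\beta)$ for $l>a$, while $|[D]_{k+2a}|\ge c'\beta_0-o(\beta)$. Proposition 8 with $\nu=a$ and $\chi=M=0$ gives
$$|D|_k\gtrsim N^{1/2-3a-s}.$$
By Proposition 4.3 and (L3), Proposition 6.2 applies with $\Gamma\asymp N(\|\rho\|+N^{-s-1})$. Comparing the two bounds gives $\|\rho\|\gtrsim N^{a-1/2-s}$.

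*Reflected design, upper bound.* For bounded $N$, use Proposition 4.4. Otherwise let $J=N-d$ and $K=N+d$, with $d$ large and fixed. For $h\in\mathcal B$, write
$$\rho=(I-P_K)h-(I-P_K)h_\xi+(P_K-P_J)\rho+P_J\rho .$$
The first term equals $(I-P_K)h_{>K}$ and is $O(N^{a-1/2-s})$ by Proposition 9. The second is $O(N^{-s})$ by Proposition 4.3. The third is a sum of $2d$ functions $q_j$ with coefficients at most $\|E\rho\|_Z\lesssim N^{-a-s}$, so it is $O(N^{a-1/2-s})$. For $v=P_J\rho$, (3) and Proposition 4 give
$$N^{-4a}\|v\|^2\lesssim\|Ev\|_Z^2=\xi\langle h_\xi,v\rangle_{\mathcal H}\lesssim N^{-4a-s}\|v\|,$$
so the fourth term is $O(N^{-s})$. ∎

*Proof of Theorem 3.1.* For odd $j$, (L1) and the values $L_{j\pm1}(0)$ give $[\operatorname{sgn}]_j\sim2\pi^{-1/2}(-1)^{(j-1)/2}/j$. Integrating twice multiplies such a sequence by $-j^{-2}(1+o(1))$.

Now $h+32\operatorname{sgn}(x)x^2\in W^3$. By the equation for $G$, the function $Gh$ differs from a nonzero multiple of $\operatorname{sgn}(x)x^{2a+2}$ by an element of $W^{2a+3}$. Both statements persist after division by $w$. By (L4), for odd $j$ and uniformly in $\sigma$,
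$$[h/w]_j\sim c_1(-1)^{\frac{j-1}2}j^{-3},\qquad[Gh/w]_j\sim c_2(-1)^{\frac{j-1}2}j^{-2a-3},\qquad c_1c_2\ne0.\tag{6}$$
In particular, Proposition 5 applies with $t=5/2$.

If $N$ is bounded, compare (6) with $|[h_\xi/w]_j|\lesssim\tau_j^{-1/2}$ at a large fixed odd $j$. This gives $\|\rho\|\gtrsim1$.

Let $N\to\infty$, and let $k\in\{N-1,N\}$ be odd. Take $f=-h_\xi$, $D_0=Gh/w$ and $\beta_0=N^{-2a-3}$, so that $D=G\rho/w$. By (2), and by (1) with $d=2$,
$$|[w^2D]_j|\lesssim N^{-1/4}\beta_02^{j-k}\ \ (j<k),\qquad|[f/w]_j|\lesssim N^{-1/4}\beta_0k^{2a}2^{k-j}\ \ (j\ge k+4).$$
These give (a) and (b), and (6) gives (c).

By (4), $[D]_{k+2l}=[D_0]_{k+2l}+o(\beta)$ for $l\ge a+2$. Hence (f) holds, and the alternating signs in (6) give (d) with $\chi=1$ and $\nu=a+2$. Finally, $D_0$ is smooth on each side of $0$, so $x^MD_0\in W^M$. By (L4), (e) holds with $M=8a+10$.

Proposition 8 gives $|x^MD|_k\gtrsim N^{-3a-9/2}$. Since $h$ is smooth near $1$, Proposition 6.2 applies to $\rho$ with $\Gamma\asymp N(1+\|h_\xi\|)$. Therefore $1+\|h_\xi\|\gtrsim N^{a-11/2}$. The exponent is positive, so the claim follows. ∎

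### A.5 Sampling error

Let $\mathcal L$ be the linear map $\tilde y\mapsto\hat h$, and let $\|\mathcal L\|_{HS}$ be its Hilbert–Schmidt norm from $(\mathbb R^m,\|\cdot\|_m)$ to $L^2$. By Hypothesis 1,
$$\mathcal R(h)=\|\mathcal LBh-h\|^2+\mathcal V,\qquad\mathcal V\asymp\|\mathcal L\|_{HS}^2/m .\tag{7}$$

We use the matrix Chernoff inequality [17]. If $m$ i.i.d. positive semidefinite $d\times d$ matrices have mean $I$ and norm at most $R$, their average is within $\delta\in(0,1)$ of $I$ except with probability $2d\exp(-m\delta^2/3R)$.

Let $K\to\infty$ with $K\le m^{1/3}$. Hypothesis 2.2 and Proposition 4.2 give $\sup_z|Ep(z)|\lesssim K\|Ep\|_Z$ on $\Pi_{4K}$. So the empirical Gram matrix of $E\Pi_{4K}$ has relative error $\delta_K=O_p(K\sqrt{\log m/m})$.

If $N\le K$, each $f\in\mathcal H$ is within $O(2^{-K/2})\|f\|_\xi$ of $\Pi_{4K}$ in the supremum norm. To see this, discard $f_{>2K}$ using (1), and replace $w$ by its Taylor polynomial of degree $2K$. The same approximation holds on $V_K$ for any $N$. In both cases, on the event $\delta_K\le1$ and simultaneously in $(\sigma,\xi)$,
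$$|\langle Bf,Bg\rangle_m-\langle Ef,Eg\rangle_Z|\lesssim(\delta_K+2^{-K/2})\|f\|_\xi\|g\|_\xi .\tag{8}$$

Let $\mathcal Q(f,g)=\langle\hat Bf,\hat Bg\rangle_m+\xi\langle f,g\rangle_{\mathcal H}$. If $N\le K$, then (8) and Hypothesis 3 give $\mathcal Q(f,f)\asymp\|f\|_\xi^2$ with probability tending to one. By (3),
$$\mathcal Q(\mathcal Ly-h_\xi,g)=\langle y-\hat Bh_\xi,\hat Bg\rangle_m-\langle E\rho,Eg\rangle_Z .\tag{9}$$
Replacing $\hat B$ by $B$ changes the right side by $O(\Delta N^{-2a-s})(1+\|y\|_m)\|g\|_\xi$.

**Proposition 11.** Assume Hypotheses 1–3, and let $K=\lfloor m^{1/3}\rfloor$ and $h\in\mathcal B$.

1. If $N\le K$, then $\|\mathcal LBh-h_\xi\|_\xi=O_p(m^{-1/2})+o_p(N^{-2a-s})$.
2. If $N\le K$, then $\|E(\hat h-\mathcal LBh)\|_Z^2=O_p(N/m)$. In the reflected design, also $\mathcal V=O_p(N^{4a}/m)$.
3. If $N\le K$ and $N\to\infty$, then $\mathcal V\gtrsim_pN^{4a}/m$.
4. If $N>K$, then $\mathcal V\gtrsim_p1$.

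*Proof.* For part 1, put $y=Bh$ in (9) and replace $\hat B$ by $B$. What remains is the centered average $g\mapsto\langle B\rho,Bg\rangle_m-\langle E\rho,Eg\rangle_Z$. By Propositions 4.4 and 5, its expected squared dual norm is $O(N^2\|E\rho\|_Z^2/m)=O(1/m)$.

For part 2, note that $\|\mathcal Ly\|_\xi^2\lesssim\mathcal Q(\mathcal Ly,\mathcal Ly)\le\|y\|_m^2$. So it suffices to bound the Hilbert–Schmidt norms of $E$ and of the inclusion into $L^2$, as maps on $(\mathcal H,\|\cdot\|_\xi)$.

Let $J=N+d$ with $d$ large and fixed. By Proposition 4 and (L3),
$$\|(I-P_J)f\|_\infty\lesssim J^{2a+1}\|f_{>J}\|_\infty\lesssim\|f\|_\xi .$$
Thus $I-P_J$ contributes $O(1)$ to both norms. The squared contributions of $P_J$ are at most $J+1$ and $\sum_{j\le J}\|q_j\|^2$, respectively. In the reflected design, the latter is $O(N^{4a})$ by Proposition 9.

For part 3, Proposition 4.2 provides $v\in V_{\lfloor N/2\rfloor}$ with $\|v\|=1$ and $\|Ev\|_Z\lesssim N^{-2a}$. By Proposition 4.3, $\sqrt\xi\|v\|_{\mathcal H}=o(N^{-2a})$. Since $\mathcal Q(v-\mathcal L\hat Bv,g)=\xi\langle v,g\rangle_{\mathcal H}$, Proposition 4.4 gives $\|v-\mathcal L\hat Bv\|=o(1)$. Also $\|\hat Bv\|_m\lesssim N^{-2a}$. So $\|\mathcal L\|_{HS}\gtrsim N^{2a}$.

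For part 4, let $J=\lfloor K/4\rfloor$. On $V_{2J}$, Proposition 4, (8) and Hypothesis 3 give $\|\hat Bv\|_m\asymp\|Ev\|_Z$ and $\xi\|v\|_{\mathcal H}^2\le\frac12\|\hat Bv\|_m^2$, with probability tending to one. Hence $\hat BV_{2J}$ has dimension $2J+1$, and each $y$ in it satisfies
$$\langle y,\hat B\mathcal Ly\rangle_m=\|y\|_m^2-\min_g\big(\|y-\hat Bg\|_m^2+\xi\|g\|_{\mathcal H}^2\big)\ge\tfrac12\|y\|_m^2 .$$
Sum this over $J$ orthonormal such vectors that are orthogonal to $B\Pi_J$. For these vectors, $\|\mathcal Ly\|_\xi\lesssim\|\mathcal Ly\|+1$. Cauchy–Schwarz gives
$$J\lesssim\Big(\sum_{j>J}\|BL_j\|_m^2\Big)^{1/2}\|\mathcal L\|_{HS}+\Delta J^{-2a}\big(\sqrt J\,\|\mathcal L\|_{HS}+J\big).$$
The sum has expectation $O(J^{1-2a})$ by Proposition 4.1. Therefore $\|\mathcal L\|_{HS}^2\gtrsim_pJ^{2a+1}\gtrsim m$. ∎

### A.6 Theorems

*Proof of Theorems 1 and 2.* Let $N\asymp m^{1/(2s+2a+1)}$. By Propositions 5 and 11, the projected error is $O_p(N^{-2a-2s}+N/m)$. In the reflected design, (7) and Propositions 4.4, 10 and 11 give $\mathcal R=O_p(N^{2a-1-2s}+N^{4a}/m)$. These are the two upper bounds.

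For the lower bounds, choose $h_m$ to attain the supremum in Proposition 10 within a factor of two. By passing to subsequences, we need only consider three cases.

If $N$ is bounded, Propositions 10 and 11.1 give $\mathcal R\gtrsim_p1$. If $N>m^{1/3}$, Proposition 11.4 gives the same. Otherwise $N\to\infty$ with $N\le m^{1/3}$, and
$$\|h_\xi-h_m\|\le\|\mathcal LBh_m-h_m\|+O_p(N^{2a}/\sqrt m)+o_p(N^{-s}).$$
The last term is negligible compared with the left side. By (7) and Proposition 11.3,
$$\mathcal R(h_m)\gtrsim_p\|h_\xi-h_m\|^2+N^{4a}/m .$$
Insert the two lower bounds of Proposition 10 and minimize over $N\ge1$. ∎

*Proof of Theorem 3.2.* Let $K=\lceil m^{1/(12a)}\rceil$. For large $m$, $N\le K$ throughout $\Theta_m$. Since $\mathbb E[Y^2\mid Z]$ is bounded,
$$\sup_{p\in\Pi_{4K}}\frac{|\langle\tilde y,Bp\rangle_m-\langle Eh,Ep\rangle_Z|}{\|Ep\|_Z}=O_p(\sqrt{K/m}).$$
Combine this with (8), the polynomial approximation preceding it, and (9) at $y=\tilde y$. Uniformly on $\Theta_m$, we obtain $\|\hat h-h_\xi\|_\xi=O_p(m^{-1/3})+o_p(N^{-2a})$. By Proposition 4.4, $\sup_{\Theta_m}\|\hat h-h_\xi\|\to0$ in probability. Now apply Theorem 3.1. ∎

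*Proof of Proposition 1.* Part 1 follows from $\|\hat Bf-Bf\|_m\le r_\mu\|f\|_{\mathcal H}$.

For part 2 we use [1, Theorems 5 and 6]. Let the two kernels be bounded and continuous, with the input kernel characteristic, and let $T_1$ be the covariance operator of $k_{\mathcal Z}$. If $T_1^{-(c_1-1)/2}E$ is Hilbert–Schmidt for some $c_1\in(1,2]$, then $\hat E-E$ has Hilbert–Schmidt norm $O_p(n^{-1/2}\lambda^{-1}+\lambda^{(c_1-1)/2})$.

The weights $\gamma(z)$ do not depend on the input kernel, so we may apply this result with both RKHSs equal to $W^1$. In the cosine basis, $E$ and $T_1$ are diagonal, with entries of order $j^{-a}$ and $j^{-2}$. Hence $c_1=4/3$ is admissible, and
$$\sup_z|\hat Ef(z)-Ef(z)|\le O_p(n^{-1/14})\|f\|_{W^1}$$
for all $f$. By Proposition 4.4, $\Delta\le O_p(n^{-1/14})\,\ell_\xi^{4a+s+2}$. ∎

*Proof of Proposition 2.* Let $\delta=m^{-1/(2s+2a+1)}$ and $\xi=\delta^{2s+2a}$, and define $\|\cdot\|_\xi$ and $\mathcal Q$ with $W^s$ in place of $\mathcal H$. As in Proposition 4.2, each $f$ has an $a$-fold primitive $F$ with $\|F\|\lesssim\|Ef\|_Z$. The interpolation inequality $\|F^{(a)}\|\lesssim\delta^{-a}\|F\|+\delta^s\|F^{(a+s)}\|$ gives $\|f\|\lesssim\delta^{-a}\|f\|_\xi$. By Hypothesis 2.2, $\sup_z|Ef(z)|^2\lesssim\delta^{-1}\|f\|_\xi^2$.

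A second moment bound in Hilbert–Schmidt norm shows that $\mathcal Q$ has relative error $O_p(\delta^{-1}m^{-1/2})=o_p(1)$. Moreover,
$$\mathcal Q(\hat h-h,g)=\langle\tilde y-Bh,Bg\rangle_m-\xi\langle h,g\rangle_{W^s}.$$
The expected squared dual norm of the right side is $O(1/(\delta m)+\xi)=O(\xi)$. Hence $\mathcal R=O_p(\delta^{2s})$. ∎
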